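# The Sample Complexity of Detecting Partial Observability via the Lambda Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The λ-discrepancy is the distance between the TD(λ) value functions for two values of λ. It vanishes in every Markov decision process, and has been proposed as a signal of partial observability. We determine how much experience an agent needs to read this signal. Fix the discount factor and two distinct values of λ, assume bounded rewards, and weight the discrepancy by discounted occupancy. With $n$ observation-action pairs, for large $n$ and small $\varepsilon$, we prove that distinguishing a fully observable environment from one with discrepancy at least $\varepsilon$ takes $\Theta(n/(\varepsilon^2\log n))$ episodes in the worst case. The lower bound applies to every algorithm, even when one bit of memory would reveal the state. The matching algorithm estimates the discrepancy to within $\varepsilon$ from asymptotically fewer episodes than are needed to learn either value function.

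## 1 Introduction

A reinforcement learning agent is seldom told whether its observations are Markov. The manuscript *Resolving Partial Observability in Decision Processes via the Lambda Discrepancy*, and its later version (Allen et al., 2024), propose a way to find out. The agent compares the fixed points of TD(λ) (Sutton, 1988) for two values of λ, which coincide in a Markov decision process (MDP). The authors prove that in a partially observable one (POMDP), the fixed points differ for almost every policy if they differ for any.

That guarantee concerns exact value functions, and the manuscript's memory search obtains them from an oracle. An agent has only episodes. Learning a table of $n$ values to accuracy $\varepsilon$ takes order $n/\varepsilon^2$ of them, but detection asks for a single bit, and testing is often far cheaper than learning. Uniformity of a distribution on $n$ points can be tested from order $n^{1/2}$ samples (Paninski, 2008). Conditional independence of two bits given an $n$-valued variable can be tested from order $n^{6/7}$ (Canonne et al., 2018). One might expect a similar polynomial saving here. We show that the available saving is exactly logarithmic.

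Our results concern finite environments with bounded rewards and the occupancy-weighted discrepancy. For a fixed discount factor, fixed $\lambda_1\ne\lambda_2$, large $n$ and small $\varepsilon$, they are as follows:

1. We construct POMDPs with discrepancy at least $\varepsilon$ that no algorithm can distinguish from MDPs without $\Omega(n/(\varepsilon^2\log n))$ episodes.
2. We estimate the discrepancy of any POMDP to within $\varepsilon$ from $O(n/(\varepsilon^2\log n))$ episodes.
3. We show that the saving does not extend to memory learning. Finding a small memory function with discrepancy at most $\varepsilon$ requires $\Omega(n/\varepsilon^2)$ episodes, as does learning a value function.

In the worst case, then, noticing a λ-discrepancy is as hard as measuring it, and both are easier than removing it.

## 2 Background

Consider a finite POMDP with rewards in $[-1,1]$ and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. Fix a policy that depends on the current observation. At time $t$ the agent sees its observation-action pair $x_t=(\omega_t,a_t)$ and its reward $r_t$. There are at most $n$ such pairs, and any finite number of latent states. An *episode* is an independent trajectory from the start distribution, which the agent may follow for as long as it likes.

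Let $\tau$ be an independent random time with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The *discounted occupancy* is $d(x)=\Pr(x_\tau=x)$. We discard pairs with $d(x)=0$ and put
$$\langle f,g\rangle=\sum_x d(x)f(x)g(x),\qquad \|f\|^2=\langle f,f\rangle .$$
For $\lambda\in[0,1]$, the TD(λ) value function $Q^\lambda$ is the fixed point of
$$(\mathcal T_\lambda v)(x)=\mathbb E\Big[\sum_{i\ge0}(\gamma\lambda)^i\big(r_{\tau+i}+\gamma(1-\lambda)v(x_{\tau+i+1})\big)\,\Big|\,x_\tau=x\Big].\tag{1}$$
This is the fixed point in Equation 4 of the manuscript, because conditioning on $x_\tau$ gives the latent states their discounted visitation weights.

The operator can be sampled from one episode. Draw an independent $I\ge1$ with $\Pr(I=i)=(1-\gamma\lambda)(\gamma\lambda)^{i-1}$. Define a *λ-sample* and its effective discount by
$$(X,\tilde r,X')=\Big(x_\tau,\ \frac{r_{\tau+I-1}}{1-\gamma\lambda},\ x_{\tau+I}\Big),\qquad \kappa=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.$$
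Drawing a λ-sample takes at most $2H$ steps in expectation.

**Lemma 1** *We have $(\mathcal T_\lambda v)(x)=\mathbb E[\tilde r+\kappa v(X')\mid X=x]$ and $|\tilde r|\le(1-\kappa)H$. Moreover, $\mathcal T_\lambda$ is a $\sqrt\gamma$-contraction in $\|\cdot\|$, and $\|Q^\lambda\|_\infty\le H$.*

*Proof:* See Appendix A.

**Definition 1** *The occupancy-weighted λ-discrepancy is $\Delta=\|Q^{\lambda_1}-Q^{\lambda_2}\|$.*

The manuscript discusses this weighting but runs its experiments with uniform weights on observations. Section 3.3 shows that the uniform weighting admits no finite worst-case sample bound.

## 3 A Lower Bound for Detection

We ask little of a detector. It must accept only fully observable environments, and it may answer either way on a POMDP with small discrepancy.

**Definition 2** *An $\varepsilon$-detector is a randomized algorithm that sees a fixed number of episodes from an unknown environment with at most $n$ observation-action pairs. With probability at least $2/3$, it accepts if the environment is a fully observable MDP, and rejects if $\Delta\ge\varepsilon$.*

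The detector need not use value functions. Our lower bounds are expressed in terms of the scale
$$\xi=|\lambda_1-\lambda_2|\,\gamma^2\sqrt H .$$

### 3.1 Value Functions in a Maze with Many Cues

Our examples resemble a T-maze with many cues, many corridors and one action. With probability $1-\beta$, the agent starts in an absorbing idle state with reward zero. Otherwise it observes a cue $C$, then a corridor $Y$, then an outcome $G\in\{-1,+1\}$, with joint law $p$. Outcomes are absorbing and pay $G$ at every step. All other rewards are zero.

Let $V(y)=\mathbb E_p[G\mid Y=y]$. For every λ, outcome $g$ has value $Hg$ and corridor $y$ has value $\gamma HV(y)$. At a cue, Equation 1 gives
$$Q^\lambda(c)=\gamma^2H\,\mathbb E_p[\lambda G+(1-\lambda)V(Y)\mid C=c].$$
Since $d(c)=\beta p(c)/H$, it follows that
$$\Delta=\xi\sqrt{\beta\,\mathbb E_p[\delta(C)^2]},\qquad \delta(c)=\mathbb E_p[G-V(Y)\mid C=c].\tag{2}$$

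### 3.2 Hiding the λ-Discrepancy

The value $V(y)$ is a ratio of probabilities, whereas a few visits to $y$ reveal only low-order moments of those probabilities. The next lemma supplies a sign that is correlated with the ratio and uncorrelated with the moments.

**Lemma 2** *Let $J\ge2$ be an integer and $\alpha=1/(4000J)$. There are a finitely supported random variable $Z$ and a function $h$ with values in $\{-1,+1\}$ such that:*

1. *$1\le Z\le2J^2$ and $\mathbb EZ\le15$;*
2. *$\mathbb E[h(Z)Z^ke^{-\alpha Z}]=0$ for $k=1,\dots,J$;*
3. *$\mathbb E[h(Z)Z/(Z+1)]\ge1/1500$.*

*Proof:* See Appendix B.

Take $m$ corridors $y\in[m]$ and $2m$ cues $(i,\sigma)\in[m]\times\{-1,+1\}$, and set $J=\lceil\ln m\rceil$. Independently draw copies $Z_1,\dots,Z_m$ of $Z$ and uniform signs $u_1,\dots,u_m$. Put $\Lambda=\sum_y(Z_y+1)$. For $b\in\{0,1\}$, define
$$p_b((i,\sigma),y,+1)=\frac{Z_y\,\big(1+b\,\sigma u_i\,h(Z_y)\big)}{2m\Lambda},\qquad p_b((i,\sigma),y,-1)=\frac1{2m\Lambda}.\tag{3}$$
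The terms containing $b$ cancel when summed over $\sigma$. Both laws are therefore probability distributions, with the same marginal on $(Y,G)$.

Under $p_0$ the cue is independent of $(Y,G)$, so the maze is an MDP on its observations. Under $p_1$ the cue affects the future only through the bit $\sigma u_i$. The maze is then a POMDP whose latent corridor states are $(y,\sigma u_i)$.

**Theorem 1** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $\gamma\in(0,1)$, distinct $\lambda_1,\lambda_2\in[0,1]$, $n\ge n_0$ and $0<\varepsilon\le c\xi$, every $\varepsilon$-detector uses at least*
$$c\,\xi^2\,\frac{n}{\varepsilon^2\ln n}$$
*episodes. This holds even for environments with one action and at most two latent states per observation, in which one bit of deterministic memory reveals the latent state.*

*Proof sketch:* Part 3 of Lemma 2 makes the discrepancy large under $p_1$. To compare the data under $p_0$ and $p_1$, draw an edge from $i$ to $y$ for each episode with a positive outcome. With too few episodes, this graph is very likely a forest whose corridors have degree at most $J$. The difference between the two average likelihoods is a sum over nonempty sets of edges. Each such set has a leaf. A cue leaf cancels the term because $\mathbb Eu_i=0$, and a corridor leaf cancels it by part 2 of Lemma 2. Appendix C has the details.

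### 3.3 Are Rare Observations Responsible?

The parameter $\beta$ serves only to produce the factor $1/\varepsilon^2$. At $\beta=1$, the proof gives a lower bound of order $n/\log n$ for a discrepancy of order $\xi$. On the high-probability event $\Lambda\le17m$, every cue and corridor then appears in an episode with probability at least $1/(34m)$. Good coverage therefore does not remove the difficulty.

Rare observations do matter under uniform weighting. The discrepancy of our mazes then does not depend on $\beta>0$, while the number of episodes required is at least proportional to $1/\beta$. Letting $\beta\to0$ rules out any finite worst-case bound for that weighting.

## 4 Estimating and Reducing the λ-Discrepancy

### 4.1 Estimation with Reweighted Backups

To match Theorem 1, we must work with too little data to learn $Q^\lambda$. We construct a noisy value table whose *expectation* is close to $Q^\lambda$. The noise averages out when we take an inner product of independent tables.

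An ordinary empirical backup is biased at pairs that it often fails to visit. We compensate by reweighting each pair according to its visit count $k$:
$$w_L(k)=1-\frac{2(-4L)^k\,k!}{(2k+2)!}.$$
Increasing $L>0$ improves our bound on the bias and worsens our bound on the variance.

The *reweighted backup* $B_{N,L}v$ draws a Poisson($N$) number of fresh λ-samples. If $K_x$ of them have $X=x$, its value at $x$ is $w_L(K_x)$ times their average of $\tilde r+\kappa v(X')$. Its value is zero if $K_x=0$.

---

**Algorithm 1** Discrepancy Estimation

**Input:** $n,\varepsilon,\gamma,\lambda_1,\lambda_2$.

1. Set
$$\theta=\gamma^{1/4},\quad L=\frac{\ln n}{32H},\quad N=\Big\lceil \frac{2^{15}H^5n}{\varepsilon^2\ln n}\Big\rceil,\quad D=\Big\lceil2H\ln\frac{8H}\varepsilon\Big\rceil .$$
2. For each $\lambda\in\{\lambda_1,\lambda_2\}$, start from $v_D=0$ and compute $v_j=B_{\theta^jN,\,\theta^jL}\,v_{j+1}$ for $j=D-1,\dots,0$. Let $F$ be the difference between the two final tables.
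3. Repeat step 2 on fresh episodes to obtain $F'$.
4. Draw fresh $X_1,\dots,X_N\sim d$ and set $S=\frac1N\sum_iF(X_i)F'(X_i)$.

**return** $\hat\Delta=\sqrt{\max(S,0)}$. If steps 2 and 3 request more than $32HN$ episodes in total, stop and return $0$.

---

**Theorem 2** *Let $n\ge2$, $0<\varepsilon\le1$, $\gamma\in(0,1)$, and let $\lambda_1,\lambda_2\in[0,1]$ be distinct. For every POMDP and policy as in Section 2, Algorithm 1 uses*
$$O\Big(H^6\frac{n}{\varepsilon^2\ln n}\Big)$$
*episodes, with an absolute implied constant. It satisfies $|\hat\Delta-\Delta|\le\varepsilon$ with probability at least $1-n^{-1/4}/10$.*

*Proof sketch:* A backup with parameters $N,L$ contributes squared bias at most $H^2n/(NL)$ and inflates the table by at most $e^L$. Contraction damps the errors of earlier backups, so those can use geometrically smaller parameters. The total inflation is at most $n^{1/8}$, which is small enough for $S$ to concentrate. Appendix D has the details.

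Running Algorithm 1 at accuracy $\varepsilon/3$ and rejecting when $\hat\Delta>\varepsilon/2$ gives an $\varepsilon$-detector. Any estimator can be converted in this way, so the two theorems combine.

**Corollary 1** *Fix $\gamma\in(0,1)$ and $\lambda_1\ne\lambda_2$. For all sufficiently large $n$ and all $\varepsilon$ below a constant independent of $n$, both $\varepsilon$-detection and estimation of $\Delta$ to within $\varepsilon$ take $\Theta(n/(\varepsilon^2\log n))$ episodes in the worst case, at success probability $2/3$.*

### 4.2 Memory Learning Requires More Data

A memory function starts in a fixed memory state and updates it, possibly at random, from the current observation and action. Its discrepancy is that of the POMDP whose observations include the memory state. Theorem 2 applies with $n$ counting the augmented pairs, so it can score a given candidate in a hill-climbing search. Finding a good candidate costs more.

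**Theorem 3** *Let $n\ge11$ and $0<\varepsilon\le\xi/2$. Each of the following tasks requires at least $\xi^2(n-3)/(64\varepsilon^2)$ episodes in the worst case, at success probability $2/3$, over one-action environments with at most $n$ observations:*

*(a) Given that some one-bit memory function has discrepancy zero, output a possibly stochastic memory function with at most $(n-3)/8$ states and discrepancy at most $\varepsilon$.*

*(b) For a given λ, output a table $\hat Q$ with $\|\hat Q-Q^\lambda\|\le\varepsilon$.*

*Proof sketch:* Give each cue a hidden sign that slightly biases the outcome. Either output reveals order $n$ bits about these signs, while an episode reveals only order $\varepsilon^2/\xi^2$. Appendix E has the details.

## 5 Related Work

Allen et al. (2024) study when the exact λ-discrepancy vanishes, and use a sampled version as an auxiliary loss. We know of no earlier minimax analysis of it. Finite-sample results for TD methods, such as that of Tagorti and Scherrer (2014), bound the error of the learned value function. By Theorem 3(b), that approach cannot reach the rate of Theorem 2. Lemma 1 adapts the contraction argument of Tsitsiklis and Van Roy (1997). Shi et al. (2020) test the Markov property directly, using conditional characteristic functions.

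The closest work on detection is by Canonne et al. (2018). At constant total variation distance, they show that testing conditional independence takes $\Theta(n^{6/7})$ samples for two bits given an $n$-valued variable. Showing that variable and the first bit together as a cue turns their instances into mazes. This yields $\Omega(n^{6/7})$, the best bound for our detection problem that we can extract from earlier work. Theorem 1 raises it to the optimal $\Omega(n/\log n)$. They also show that $\Omega(n^{7/4})$ samples are needed when all three variables take $n$ values. At fixed accuracy and discount, the λ-discrepancy is thus polynomially cheaper to measure than the full Markov property is to test.

Rates of order $n/\log n$ are familiar from entropy and support-size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019). Lemma 2 is an explicit version of the moment-matching priors used there. Zeng et al. (2024) prove a lower bound of this type for an average treatment effect, which resembles our $\delta$ with a binary cue. Their bound concerns estimation and cannot give Theorem 1, since mazes with a binary cue can be tested from $O(n^{6/7})$ episodes at constant accuracy. Our proof combines moment matching with Paninski's (2008) paired random signs, through the forest expansion, so that one of the two hypotheses is exactly Markov.

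Reweighting by visit counts goes back to Good and Toulmin (1956), and was made rate-optimal by Orlitsky et al. (2016) and Wu and Yang (2019). We carry it through a Bellman fixed point. Multiplying independent estimates is the double-sampling device of Baird (1995). Kong and Valiant (2018) show that in linear regression, too, a quadratic summary can be estimated before the predictor can be learned.

## 6 Conclusion

For a fixed discount factor and fixed trace parameters, the occupancy-weighted λ-discrepancy can be detected with a factor of $\log n$ less data than value learning requires, and no algorithm does better in the worst case. Our bounds match in $n$ and $\varepsilon$. They do not match in the horizon or in $|\lambda_1-\lambda_2|$, and we have not optimized the constants. A polynomial saving in $n$ would require further assumptions, such as structure shared across observations.

## References

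Allen, C., Kirtland, A., Tao, R. Y., Lobel, S., Scott, D., Petrocelli, N., Gottesman, O., Parr, R., Littman, M. L., and Konidaris, G. (2024). Mitigating partial observability in sequential decision processes via the lambda discrepancy. *NeurIPS*. arXiv:2407.07333.

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.

Canonne, C., Diakonikolas, I., Kane, D., and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.

Good, I. J., and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*.

Kong, W., and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS*.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.

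Shi, C., Wan, R., Song, R., Lu, W., and Leng, L. (2020). Does the Markov decision process fit the data: Testing for the Markov property in sequential decision making. *ICML*.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*.

Tagorti, M., and Scherrer, B. (2014). Rate of convergence and error bounds for LSTD(λ). arXiv:1405.3229.

Tsitsiklis, J. N., and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.

Valiant, G., and Valiant, P. (2011). Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv preprint.

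## A Proof of Lemma 1 (Sampled Backups)

Averaging $\tilde r+\kappa v(X')$ over $I$ gives Equation 1. Also, $|\tilde r|\le1/(1-\gamma\lambda)=(1-\kappa)H$.

For $t\ge1$,
$$\kappa\Pr(\tau+I=t)=(1-\gamma)\gamma^t(1-\lambda)\sum_{i=1}^t\lambda^{i-1}\le\Pr(\tau=t).$$
Hence $\kappa\,\mathbb E f(X')^2\le\|f\|^2$ for every $f$. Taking $f=v-v'$ and applying Jensen's inequality,
$$\|\mathcal T_\lambda v-\mathcal T_\lambda v'\|^2\le\kappa^2\,\mathbb Ef(X')^2\le\kappa\|f\|^2\le\gamma\|f\|^2 .$$
Finally, $\mathcal T_\lambda$ preserves the closed set $\{v:\|v\|_\infty\le H\}$, so its fixed point lies in that set. ∎

## B Proof of Lemma 2 (Moment Matching)

Let $z_j=2+j^2$ for $j=0,\dots,J$. By Lagrange interpolation, every polynomial $q$ of degree at most $J$ satisfies
$$q(1)=\sum_{j=0}^J\ell_j\,q(z_j),\qquad \ell_j=\prod_{0\le i\le J,\ i\ne j}\frac{1+i^2}{i^2-j^2}.$$
Define signed weights on $\{1,z_0,\dots,z_J\}$ by $\nu(1)=1$ and $\nu(z_j)=-\ell_j$. Then
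$$\sum_z\nu(z)z^k=0\qquad(0\le k\le J).\tag{4}$$

**Size of the weights.** We have $\ell_0=\prod_{i=1}^J(1+i^{-2})\le\sinh(\pi)/\pi<4$. For $j\ge1$, the identity $\prod_{i\ne j}|i^2-j^2|=(J-j)!\,(J+j)!/2$ gives
$$|\ell_j|=\frac{2\ell_0}{1+j^2}\cdot\frac{(J!)^2}{(J-j)!\,(J+j)!}=\frac{2\ell_0}{1+j^2}\prod_{i=1}^j\Big(1-\frac j{J+i}\Big)\le\frac{8e^{-j^2/(2J)}}{1+j^2}.$$
Note that $\sum_{j\ge1}(1+j^2)^{-1}\le\frac12+\frac15+\int_2^\infty t^{-2}dt=1.2$. Since $\alpha\le1/(2J)$ and $\alpha\le1/8000$,
$$\sum_z|\nu(z)|e^{\alpha z}\le e^{2\alpha}(1+4+8\cdot1.2)\le15.\tag{5}$$

**Correlation with the ratio.** Let $q$ be the polynomial of degree at most $J$ that interpolates $1/(z+1)$ at $z_0,\dots,z_J$. The polynomial $1-(z+1)q(z)$ vanishes at these nodes and equals $1$ at $z=-1$. It therefore equals $\prod_j(z_j-z)/(z_j+1)$. Evaluating at $z=1$,
$$\sum_z\frac{\nu(z)}{z+1}=\frac12-q(1)=\frac12\prod_{j=0}^J\frac{1+j^2}{3+j^2}\ge\frac16\exp\Big(-\sum_{j\ge1}\frac2{1+j^2}\Big)\ge\frac{e^{-2.4}}6>\frac1{70}.$$
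Using $e^{\alpha z}-1\le\alpha ze^{\alpha z}$ and Equation 5,
$$\sum_z\frac{\nu(z)e^{\alpha z}}{z+1}\ge\frac1{70}-15\alpha\ge\frac1{100}.\tag{6}$$

**The random variable.** Put $h(z)=\operatorname{sign}\nu(z)$ and
$$\Pr(Z=z)=\frac{|\nu(z)|e^{\alpha z}}{Az},$$
where $A$ is the normalizing constant. The term $z=1$ shows that $A\ge1$, and Equation 5 shows that $A\le15$. The support lies in $[1,J^2+2]\subseteq[1,2J^2]$. Parts 1, 2 and 3 now follow from Equations 5, 4 and 6, respectively. ∎

## C Proof of Theorem 1 (Detection)

Take $m=\lfloor n/3\rfloor-1$, so that the mazes of Equation 3 have $3m+3\le n$ observations. They satisfy the structural restrictions in the theorem, with $\sigma u_i$ as the memory bit. Below, $o(1)$ denotes a quantity that depends only on $m$ and tends to zero. Part 1 of Lemma 2 gives $\mathbb EZ^2\le30J^2$.

**Step 1: The discrepancy is large.** Under $p_1$ we have $V(y)=(Z_y-1)/(Z_y+1)$. Put $\Gamma=\sum_yh(Z_y)Z_y/(Z_y+1)$. For a cue $(i,\sigma)$,
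$$p_1(i,\sigma)\,\delta(i,\sigma)=\frac1{2m\Lambda}\sum_y\left[\frac{2Z_y(1+\sigma u_ih(Z_y))}{Z_y+1}-\frac{2Z_y}{Z_y+1}\right]=\frac{\sigma u_i\,\Gamma}{m\Lambda}.$$
Summing absolute values over the $2m$ cues gives $\mathbb E_{p_1}|\delta(C)|=2|\Gamma|/\Lambda$.

By Lemma 2,
$$\mathbb E\Gamma\ge m/1500,\quad \operatorname{Var}\Gamma\le m,\quad \mathbb E\Lambda\le16m,\quad \operatorname{Var}\Lambda\le30J^2m.$$
Chebyshev's inequality shows that $\Gamma\ge m/3000$ and $\Lambda\le17m$ with probability $1-o(1)$. On this event, Equation 2 gives $\Delta\ge c_0\xi\sqrt\beta$, where $c_0=1/25500$. For $\varepsilon\le c_0\xi$, choose
$$\beta=\big(\varepsilon/(c_0\xi)\big)^2 .$$
Then the maze with $b=1$ has $\Delta\ge\varepsilon$ with probability $1-o(1)$.

**Step 2: The likelihoods agree on forests.** Given the $Z_y$ and $u_i$, draw a Poisson($\alpha\Lambda$) number of independent triples from $p_b$, and record how often each triple occurs. These counts are independent Poisson variables with means $\alpha\Lambda p_b(\cdot)$. Let $P_b$ be the law of the count table, averaged over the $Z_y$ and $u_i$.

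A table defines a bipartite multigraph on the cue indices $i$ and corridors $y$. Each occurrence of $((i,\sigma),y,+1)$ contributes an edge $e$ with endpoints $i_e=i$, $y_e=y$ and label $\sigma_e=\sigma$. Let $E$ be the edge set and $k_y$ the degree of $y$. Call the table *good* if every $k_y\le J$ and the graph has no cycle. Two parallel edges count as a cycle.

The probability of a table is
$$P_b(\text{table})=W\cdot\mathbb E\Big[\prod_yZ_y^{k_y}e^{-\alpha Z_y}\prod_{e\in E}\big(1+b\,\sigma_eu_{i_e}h(Z_{y_e})\big)\Big].$$
Here $W$ is $e^{-\alpha m}(\alpha/(2m))^{\text{total count}}$ divided by the product of the factorials of the counts. It does not depend on $b$.

Expand the product over edges. By independence, $P_1(\text{table})-P_0(\text{table})$ equals
$$W\sum_{\emptyset\ne E'\subseteq E}\ \prod_{e\in E'}\sigma_e\ \prod_i\mathbb E\big[u_i^{\deg_{E'}(i)}\big]\ \prod_y\mathbb E\big[h(Z)^{\deg_{E'}(y)}Z^{k_y}e^{-\alpha Z}\big].$$
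Suppose the table is good. Every nonempty $E'$ is then a forest, so some vertex has degree exactly one in $E'$. If this vertex is a cue index, its factor is $\mathbb Eu_i=0$. If it is a corridor $y$, then $1\le k_y\le J$, and its factor vanishes by part 2 of Lemma 2.

Thus $P_0$ and $P_1$ agree on every good table. Their total variation distance is therefore at most $P_0(\text{not good})$.

**Step 3: The table is usually good.** Under $b=0$, given the $Z_y$, the numbers of edges joining the pairs $(i,y)$ are independent Poisson($\alpha Z_y/m$) variables.

A cycle of length $2\ell$ uses $\ell$ distinct cue indices and $\ell$ distinct corridors, with two edges at each corridor. The expected number of such cycles is at most
$$m^{2\ell}\big(\alpha^2\,\mathbb EZ^2/m^2\big)^\ell\le(30/4000^2)^\ell .$$
For $\ell=1$, this uses the second factorial moment of a Poisson variable. The sum over $\ell\ge1$ is less than $10^{-4}$.

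Each $k_y$ is conditionally Poisson with mean $\alpha Z_y\le J/2000$. Hence
$$\Pr(k_y>J)\le\frac{(J/2000)^J}{J!}\le(e/2000)^J\le m^{-2}.$$
A union bound gives
$$\mathrm{TV}(P_0,P_1)\le10^{-4}+1/m.\tag{7}$$

**Step 4: From tables to episodes.** Suppose an $\varepsilon$-detector uses $N\le\alpha m/(100\beta)$ episodes. Given a count table, list its triples in uniformly random order. Simulate each of the $N$ episodes as idle with probability $1-\beta$, and otherwise use the next triple in the list. A triple determines the entire trajectory. Return the detector's answer, or an arbitrary answer if the list runs out.

Given the environment, the list is distributed as an initial segment of an infinite independent sequence from $p_b$. The simulation can therefore be coupled to a real run so that the two agree unless the list runs out.

By Markov's inequality, more than $\alpha m$ triples are requested with probability at most $1/100$. Since $\alpha\Lambda\ge2\alpha m$, Chebyshev's inequality shows that fewer than $\alpha m$ are available with probability at most $2/(\alpha m)=o(1)$.

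Every maze with $b=0$ is an MDP. Together with Step 1, this yields a test of $P_0$ against $P_1$ whose two error probabilities sum to at most $2/3+2/100+o(1)$. By Equation 7, they must sum to at least $1-10^{-4}-1/m$. This is a contradiction for large $m$. Therefore
$$N>\frac{\alpha m}{100\beta}=\frac{c_0^2\,\xi^2\,m}{4\cdot10^5\,\varepsilon^2\lceil\ln m\rceil},$$
which proves the theorem. ∎

## D Proof of Theorem 2 (Estimation)

We first analyze the algorithm without its stopping rule.

**Step 1: The weights.** Write $w_L(k)=1-c_k$. Then $c_0=1$, so $w_L(0)=0$. Since $(2k+1)\binom{2k}k\ge4^k$,
$$|c_k|\le\frac{L^k}{(k+1)\,k!}.$$
It follows that $|c_k|\le e^L/(k+1)$ and $|w_L(k)|\le e^L$ for every $k\ge0$.

Let $K$ be Poisson with mean $t>0$. The power series of $\sin^2$ gives
$$\mathbb Ec_K=e^{-t}\sum_{k\ge0}\frac{2(-4Lt)^k}{(2k+2)!}=e^{-t}\,\frac{\sin^2\sqrt{Lt}}{Lt}\ \in\ \Big[0,\ \min\Big(1,\frac1{Lt}\Big)\Big].\tag{8}$$
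We also have $\mathbb E[1/(K+1)]\le1/t$, and hence $\mathbb E[\mathbf 1_{K\ge1}/K]\le2/t$.

**Step 2: One backup.** Fix any $N,L>0$ and a table $v$ with $\|v\|_\infty\le M$, where $M\ge H$. By Lemma 1, the targets $\tilde r+\kappa v(X')$ have absolute value at most $M$. Therefore
$$\|B_{N,L}v\|_\infty\le e^LM.\tag{9}$$
Poisson sampling makes the entries of $B_{N,L}v$ independent, with $K_x$ Poisson of mean $Nd(x)$. Put $\varphi(x)=\mathbb Ec_{K_x}$. Conditioning on $K_x$ and using Equation 8,
$$\mathbb E\,B_{N,L}v=(1-\varphi)\,\mathcal T_\lambda v,\qquad0\le\varphi\le1,\qquad\|\varphi\|^2\le\sum_xd(x)\varphi(x)\le\frac n{NL}.\tag{10}$$
The product in the first equation is entrywise. Conditioning on $K_x$ also gives
$$\operatorname{Var}\big((B_{N,L}v)(x)\big)\le e^{2L}M^2\,\mathbb E\frac{\mathbf 1_{K_x\ge1}}{K_x}+M^2\,\mathbb Ec_{K_x}^2\le\frac{3e^{2L}M^2}{Nd(x)}.$$
By independence of the entries, every fixed $f$ satisfies
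$$\operatorname{Var}\langle f,B_{N,L}v\rangle\le\frac{3e^{2L}M^2}N\|f\|^2.\tag{11}$$

**Step 3: Repeated backups.** From now on, $N$ and $L$ take the values in Algorithm 1. We have $\sum_{j\ge0}\theta^j\le4H$, because $1-\theta^4\le4(1-\theta)$. Induction with Equation 9 gives
$$\|v_j\|_\infty\le H\exp\Big(L\sum_{i=j}^{D-1}\theta^i\Big)\le Hn^{1/8}=:U .$$

Let $\varphi_j$ be the function $\varphi$ for backup $j$. The operator $\mathcal T_\lambda$ is affine and the batches are independent, so
$$Q^\lambda-\mathbb Ev_j=(1-\varphi_j)\big(\mathcal T_\lambda Q^\lambda-\mathcal T_\lambda\mathbb Ev_{j+1}\big)+\varphi_jQ^\lambda .$$
By Lemma 1 and Equation 10,
$$\|Q^\lambda-\mathbb Ev_j\|\le\theta^2\|Q^\lambda-\mathbb Ev_{j+1}\|+\theta^{-j}H\sqrt{n/(NL)} .$$
Unrolling this inequality and substituting the parameters,
$$\|Q^\lambda-\mathbb Ev_0\|\le\gamma^{D/2}H+4H^2\sqrt{n/(NL)}\le\varepsilon/8+\varepsilon/8.\tag{12}$$

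Next let $\eta_j=\sup_{\|f\|\le1}\operatorname{Var}\langle f,v_j\rangle$, so that $\eta_D=0$. The linear part of $v\mapsto(1-\varphi_j)\mathcal T_\lambda v$ has operator norm at most $\sqrt\gamma$, and so does its adjoint. Conditioning on $v_{j+1}$ and using Equation 11,
$$\eta_j\le\frac{3U^2}{\theta^jN}+\gamma\,\eta_{j+1}.$$
Hence $\eta_0\le(3U^2/N)\sum_j\theta^{3j}\le12HU^2/N$.

**Step 4: The inner product.** Put $\bar F=\mathbb EF$ and $\eta=24HU^2/N$. Step 3, applied to the two independent runs that form $F$, gives
$$\big|\|\bar F\|-\Delta\big|\le\varepsilon/2,\qquad\|F\|_\infty\le2U,\qquad\operatorname{Var}\langle f,F\rangle\le\eta\|f\|^2 .$$
Summing the last inequality over an orthonormal basis gives $\mathbb E\|F\|^2\le\|\bar F\|^2+n\eta$.

Since $F'$ is an independent copy of $F$, we have $\mathbb ES=\|\bar F\|^2$. Conditioning on $F'$,
$$\operatorname{Var}\langle F,F'\rangle\le\eta\,\mathbb E\|F'\|^2+\eta\|\bar F\|^2\le2\eta\|\bar F\|^2+n\eta^2 .$$
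Given $F$ and $F'$, the variable $S$ has mean $\langle F,F'\rangle$ and variance at most $4U^2\|F\|^2/N\le\eta\|F\|^2$. Thus
$$\operatorname{Var}S\le3\eta\|\bar F\|^2+2n\eta^2 .$$

If $|\hat\Delta-\|\bar F\||>\varepsilon/2$, then
$$\big|S-\|\bar F\|^2\big|\ge\big|\hat\Delta^2-\|\bar F\|^2\big|\ge\frac\varepsilon2\max\Big(\|\bar F\|,\frac\varepsilon2\Big).$$
By Chebyshev's inequality, this has probability at most $12\eta/\varepsilon^2+32n\eta^2/\varepsilon^4$. Our choice of $N$ gives $\eta/\varepsilon^2\le10^{-3}n^{-3/4}\ln n$. Since $\ln n\le\sqrt n$ and $\ln^2n\le9n^{1/4}$, the probability is at most $n^{-1/4}/50$. Outside this event, $|\hat\Delta-\Delta|\le\varepsilon$.

**Step 5: The budget.** Steps 2 and 3 of the algorithm request a Poisson number of episodes with mean at most $16HN$. By Chebyshev's inequality, this number exceeds $32HN$ with probability at most $1/(16HN)\le n^{-1/4}/50$. The total failure probability is therefore below $n^{-1/4}/10$, and at most $33HN$ episodes are used. ∎

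## E Proof of Theorem 3 (Memory and Value Learning)

We use a standard mutual information argument. Let $m=n-3$ and $\zeta=2\varepsilon/\xi\le1$. Draw $u$ uniformly from $\{-1,+1\}^m$. Consider the maze with $\beta=1$, $m$ equally likely cues, one corridor, and $\mathbb E[G\mid C=i]=\zeta u_i$. Write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$.

**Task (a).** Remembering $u_i$ gives discrepancy zero. Suppose the output memory function enters state $M=j$ after cue $i$ with probability $\mu(j\mid i)$. For fixed $u$ and $\mu$, put
$$v_i=\sum_j\mu(j\mid i)\,\mathbb E[u_C\mid M=j],$$
omitting states of probability zero. The memory state plays the role of the corridor in Equation 2, so the discrepancy is $\xi\zeta|u-v|/\sqrt m$. Success therefore implies $|u-v|^2\le m/4$. The vector $v$ lies in the span of the vectors $\mu(j\mid\cdot)$, which has dimension at most $m/8$.

**Task (b).** Delete the corridor. The resulting MDP has $Q^\lambda(i)=\gamma H\zeta u_i$ and $d(i)=1/(Hm)$. Put $v_i=\hat Q(i)/(\gamma H\zeta)$. Since $\gamma\sqrt H\ge\xi$, success again implies $|u-v|^2\le m/4$. The span of $v$ has dimension at most $1\le m/8$.

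**The information bound.** In both tasks, the output determines an orthogonal projection $P$ of rank at most $m/8$, and success implies $|Pu|^2\ge3m/4$. Hence $\mathbb E|Pu|^2\ge m/2$.

Fix such a $P$. Let $u'$ be an independent uniform sign vector and $g$ a standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$,
$$\mathbb Ee^{|Pu'|^2/4}=\mathbb Ee^{(Pg)\cdot u'/\sqrt2}\le\mathbb Ee^{|Pg|^2/4}=2^{\operatorname{rank}(P)/2}\le e^{m/16}.$$
The Donsker–Varadhan inequality states that $\mathbb E_{\nu}f\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^f$ for probability measures $\nu,\nu'$ and bounded $f$. Apply it to the joint law of $(u,P)$ and the product of its marginals:
$$m/8\le\mathbb E|Pu|^2/4\le I(u;P)+m/16 .$$
For every $u$, one episode has KL divergence at most $\zeta^2$ from an episode with $\zeta=0$. By data processing, a learner that sees $N$ episodes has $I(u;P)\le N\zeta^2$. Therefore
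$$N\ge\frac m{16\zeta^2}=\frac{\xi^2(n-3)}{64\varepsilon^2}.$$
∎
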